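# The Over-Allocation Needed for Strategy-Proof Item Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The POPT mechanism of Tang and Subramanian sells bundles of at most $k$ goods at anonymous item prices, over-allocates each good by at most $k-1$ units, and is asymptotically strategy-proof. We determine the cost of exact strategy-proofness. Let $k\ge2$, let $S$ be the total supply of all goods, and suppose there are at least $S$ agents. Consider randomized mechanisms that are truthful in expectation and always give each agent a demanded bundle at nonnegative item prices. To match the optimal welfare, such a mechanism must sometimes allocate at least $(k-1)S$ units of a single good, and $kS$ units suffice. If it never allocates more than $L$ units of any good, it guarantees at most a fraction $L/((k-1)S)$ of the optimum, even for substitutes valuations. When bundles contain at most one unit of each good, the best guarantee is exactly $\min\{1,L/S\}$, attained by charging one price for all goods. For additive valuations on such bundles, with $m\ge k$ equally supplied goods and no over-allocation, it is exactly $k/m$.

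## 1. Introduction

A regulator selling spectrum has good reasons to announce one price per band in each area. If every bidder receives a favorite bundle at those prices, nobody envies a rival, and each bidder can check the outcome alone. Complementarities can prevent such prices from clearing the market, but a little extra supply repairs this when bundles are small.

Nguyen, Peivandi and Vohra [2016] showed that a fractional allocation of bundles of size at most $k$ can be implemented by a lottery whose outcomes exceed each supply by at most $k-1$ units. Tang and Subramanian [2016] combined this rounding with dual prices to obtain the POPT mechanism. With its small perturbations switched off, POPT achieves at least the optimal welfare in expectation, and its prices support every outcome of the lottery. With them, it is asymptotically strategy-proof for finitely many types. For $k=1$, minimum Walrasian prices are exactly strategy-proof and need no extra supply [Leonard 1983]. One might therefore hope that a few more units would make POPT exactly strategy-proof for every $k$.

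The closest earlier result is due to Cohen et al. [2010a, Proposition 3.1]. For additive agents who can each use $k\ge2$ goods, they prove that no truthful mechanism produces Walrasian prices. Their proof relies on exact efficiency, which forces Groves payments. So does the impossibility theorem of Feldman and Lai [2012] for general envy-free payments. Neither covers mechanisms that may over-allocate or lose welfare.

Quantitative bounds for truthful envy-free pricing are known for a single good. Goldberg and Hartline [2003] study revenue from a digital good, and Brânzei et al. [2016] prove a lower bound approaching 2 on the welfare ratio with budgets. Feldman, Gravin and Lucier [2015] show that item prices can lose a polynomial factor for submodular valuations even without incentive constraints. That obstruction disappears for gross substitutes.

We show that the step from $k=1$ to $k=2$ is drastic. With $m$ goods of supply $s$ each and at least $ms$ agents, POPT uses at most $s+k-1$ units of any good. An exactly strategy-proof mechanism with supporting item prices and optimal welfare needs $(k-1)ms$ units of some good. If it is held to POPT's limit, its welfare guarantee is at most $2/m$, however large $s$ is. These bounds allow random prices, unsold goods with positive prices, and unlimited computation. They use the full range of real values, so they are consistent with POPT's guarantee for finitely many types.

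The proof follows the payoff of a group of identical agents. Truthfulness and envy-freeness together control how this payoff changes when the whole group changes its valuation. We use this to remove goods from the valuation one at a time. The conclusion is that a group too large to fit on any one good earns nothing, even when it would happily spread over all the goods.

Section 2 gives the model and three mechanisms. Section 3 shows that the first two are optimal or nearly so. The third does better by using bundle prices. Section 4 concludes, and the longer proofs are in the appendix.

## 2. Mechanism Setup

### 2.1 The Allocation Problem

There is a finite set $N$ of agents and a set $G$ of $m$ goods, with integer supplies $s_j\ge1$. For a vector $z$ and $C\subseteq G$, write $z(C)=\sum_{j\in C}z_j$. Let $S=s(G)$. Fix integers $k\ge2$ and $1\le h\le k$. The set of bundles is
$$\mathcal B=\{B\in\mathbb Z_+^G:\ B(G)\le k,\ B_j\le h\text{ for all }j\}.$$
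The model of Tang and Subramanian is $h=k$, and $h=1$ means that bundles are sets. Throughout,
$$r=\min\{h,k-1\}.$$

A valuation is a function $u:\mathcal B\to\mathbb R_+$ with $u(0)=0$. Welfare is the sum of the agents' values. OPT is the largest welfare of an allocation $(B^i)_{i\in N}$ that respects the supplies.

A mechanism maps the reported valuations to a lottery over pairs consisting of an allocation and a price vector $p\in\mathbb R_+^G$. Agent $i$ receives payoff $u_i(B^i)-p\cdot B^i$. All valuations may be reported unless we say otherwise.

**Definition 2.1.** The following properties are required at every profile of reports.

- The mechanism is *supported* if, with probability one, each $B^i$ maximizes $u_i(B)-p\cdot B$ over $\mathcal B$.
- It is *strategy-proof* if no agent can increase her expected payoff by misreporting.
- It has integer *capacities* $(L_j)$ if $\sum_iB^i_j\le L_j$ for all $j$ with probability one.
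- It is *$\rho$-efficient*, where $0\le\rho\le1$, if its expected welfare is at least $\rho\cdot\mathrm{OPT}$.

The permitted over-allocation of good $j$ is $L_j-s_j$. OPT always refers to the original supplies. Since $0\in\mathcal B$, truthful agents in a supported mechanism have nonnegative payoffs.

### 2.2 One Price for All Goods

The first mechanism is the familiar highest-rejected-bid auction, applied to value per unit. It has an integer parameter $\nu\ge1$.

**Uniform price mechanism:**

1. Give agent $i$ the score $\sigma_i=\max_{B\ne0}u_i(B)/B(G)$.
2. Declare the $\nu$ highest scorers winners, breaking ties by index. If $|N|\le\nu$, everyone wins.
3. Price every good at the highest losing score $\pi$, or at $\pi=0$ if nobody loses.
4. Give each winner a best nonempty bundle at these prices.

**Proposition 2.2.** *This mechanism is supported, strategy-proof and $\min\{1,\nu/S\}$-efficient, with all capacities equal to $h\nu$.*

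*Proof.* A winner has $\sigma_i\ge\pi$, so some nonempty bundle is optimal for her. A loser has $\sigma_i\le\pi$, so the empty bundle is optimal. The capacity bound is immediate.

Let $\tau_i$ be the $\nu$-th highest score among the other agents, or zero if there is none. Any report gives $i$ either nothing or a bundle at unit price $\tau_i$. The truthful report gives her the best of these options.

Let $\Pi$ be the sum of the payoffs. Since the prices are supporting, $\mathrm{OPT}\le\Pi+\pi S$. If $\pi>0$, at least $\nu$ units are sold. The mechanism's welfare is therefore at least $\Pi+\pi\nu$. ∎

### 2.3 Additive Valuations

Let $h=1$. A valuation is *additive* if $u(B)=\sum_jc_jB_j$ with $c\ge0$. These are the capacitated valuations of Cohen et al. [2010a] with common capacity $k$. The spectrum valuations tested by Tang and Subramanian take this form when boundary costs vanish and each agent may hold one band per cell.

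**Proposition 2.3.** *Let $h=1$ and $k\le m$. For additive valuations there is a supported, strategy-proof, $k/m$-efficient mechanism with no over-allocation.*

*Proof.* Choose $k$ goods uniformly at random, and price the others above all reported values. Sell each chosen good $j$ to its $s_j$ highest bidders at the highest rejected bid, or at zero if there is none. The size limit does not bind, so these separate auctions are jointly supported and strategy-proof. OPT is at most the sum, over all $j$, of the $s_j$ highest values for $j$. Each good contributes its term with probability $k/m$. ∎

### 2.4 Bundle Prices

Definition 2.1 also makes sense when $p\cdot B$ is replaced by an anonymous price function $P:\mathcal B\to\mathbb R_+$ with $P(0)=0$. For fixed $k$, this permits capacities that are sublinear in $m$.

**Theorem 2.4.** *Let $m\ge2$ and let all supplies equal $s$. There is a deterministic, strategy-proof, $1$-efficient mechanism, supported by bundle prices, that allocates at most*
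$$30\,hks\,m^{1-1/k}(\ln m)^{1/k}$$
*units of each good.*

*Proof.* See Appendix A. ∎

## 3. Analysis

### 3.1 Lower Bounds for Item Prices

Call a valuation *laminar* if it has the form $\sum_{A\in\mathcal L}f_A(B(A))$, where any two sets in $\mathcal L$ are nested or disjoint, and each $f_A$ is concave and nondecreasing with $f_A(0)=0$. Such valuations are $\mathrm M^\natural$-concave, which is the multi-unit form of gross substitutes [Murota 2003]. They admit Walrasian equilibria, so the loss below is caused by incentives.

**Theorem 3.1.** *Suppose a mechanism, defined at least for laminar valuations, is supported, strategy-proof and $\rho$-efficient, with capacities $(L_j)$. Then every nonempty $C\subseteq G$ with $s(C)\le|N|$ satisfies*
$$\rho\,s(C)\le\max_{j\in C}\lfloor L_j/r\rfloor .$$

The proof is in Section 3.2. Taking $C=G$ and comparing with Proposition 2.2 gives the following.

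**Corollary 3.2.** *Let $|N|\ge S$ and let all capacities equal $L$. The best efficiency $\rho^*$ of a supported, strategy-proof mechanism satisfies*
$$\min\Big\{1,\frac{\lfloor L/h\rfloor}{S}\Big\}\le\rho^*\le\min\Big\{1,\frac{\lfloor L/r\rfloor}{S}\Big\}.$$
*For $h<k$ the bounds coincide, and $1$-efficiency is possible exactly when $L\ge hS$. For $h=k$, the least $L$ that permits $1$-efficiency lies between $(k-1)S$ and $kS$.*

The over-allocation cannot be confined to a few goods. Suppose $\rho=1$, all supplies equal $s$, and $|N|\ge ms$. Applying Theorem 3.1 to the $t$ goods of smallest capacity shows that the $t$-th smallest capacity is at least $rts$. Hence at least half of the goods need capacity $rms/2$ or more.

The same argument settles the additive case.

**Theorem 3.3.** *Let $h=1$ and $2\le k\le m$, let all supplies equal $s$, and let $|N|\ge ms$. A supported, strategy-proof, $\rho$-efficient mechanism for additive valuations with all capacities equal to $L$ has*
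$$\rho\le\frac{kL}{ms}.$$
*In particular, the best efficiency without over-allocation is exactly $k/m$.*

On this domain the VCG mechanism is efficient, truthful and envy-free [Cohen et al. 2010a, Corollary 3.10]. The whole factor $m/k$ is thus the cost of insisting on supporting item prices in a truthful mechanism.

### 3.2 Groups of Identical Agents

Fix a supported, strategy-proof mechanism, a set $I$ of $n\ge1$ agents, and the reports of all other agents. If the members of $I$ all truthfully report $v$, they face the same prices and so have the same expected payoff. Denote it by $V[v]$.

Let $v_t=v+tw$, for $t\in[\alpha,\beta]$, be a segment of permitted valuations, and put $W=\max_B|w(B)|$. For $\mathbf t\in[\alpha,\beta]^I$, suppose each $i\in I$ truthfully reports $v_{t_i}$. Write $U_i(\mathbf t)$ for her expected payoff, and let $x_i(\mathbf t)=\mathbb E[w(B^i)]$.

**Lemma 3.4.**

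*(a) If all coordinates of $\mathbf t$ lie in $[t,t+\delta]\subseteq[\alpha,\beta]$, then $|U_i(\mathbf t)-V[v_t]|\le2nW\delta$ for every $i\in I$.*

*(b) If $x_i(\mathbf t)\ge c$ for all $i\in I$ and all $\mathbf t\in[\alpha,\beta]^I$, then $V[v_\beta]-V[v_\alpha]\ge c(\beta-\alpha)$.*

*Proof.* See Appendix B. ∎

For one agent, part (b) is the usual incentive inequality. We extend it to groups by alternating incentive and no-envy inequalities. Chains of this kind underlie the negative-cycle characterization of Cohen et al. [2010b].

Taking $w=v'-v$ and $c=\min_Bw(B)$ gives
$$V[v']\ge V[v]-\max_B\big(v(B)-v'(B)\big),\tag{1}$$
provided the segment from $v$ to $v'$ is permitted. In particular, a group never loses by raising its common valuation.

We treat the two theorems together. For $C\subseteq G$ let
$$e_C(B)=\min\{d,B(C)\},$$
where $d=1$ in the setting of Theorem 3.1, and $d=k$ in the setting of Theorem 3.3. In the second setting $h=r=1$ and $e_C$ is additive.

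**Lemma 3.5.** *If $rn>L_j$ for every $j\in C$, then $V[b\,e_C]=0$ for every $b>0$, whatever the agents outside $I$ report.*

*Proof.* See Appendix C. ∎

The idea is to single out one good $g$ and raise the group's value for the rest of $C$. The group cannot all fit on $g$, so a positive payoff requires some other good to be cheap. Every member then buys one of the other goods, and Lemma 3.4 makes the payoff grow without bound. Eventually it exceeds the entire value of $g$, so it stays positive when $g$ is deleted from the valuation. Repeating this would give a positive payoff to a group that values nothing.

*Proof of Theorems 3.1 and 3.3.* Let $\nu=\max_{j\in C}\lfloor L_j/r\rfloor$. We show that $\rho\,s(C)\le d\nu$. This is trivial if $\nu\ge s(C)$, so assume $\nu<s(C)\le|N|$.

Fix $\varepsilon>0$. Let $\nu$ agents have the high valuation $(1+\varepsilon)e_C$, and let all others have the low valuation $e_C$. Giving one unit from $C$ to each of $s(C)$ agents shows that $\mathrm{OPT}\ge s(C)$.

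Consider a low agent $i$, with random bundle $B^i$ and expected payoff $U_i\ge0$. If her valuation were high, she and the high agents would form a group of size $\nu+1$. Since $r(\nu+1)>L_j$ for all $j\in C$, Lemma 3.5 says that her truthful payoff would be zero. Reporting $e_C$ would instead give her $U_i+\varepsilon\,\mathbb E[e_C(B^i)]$. Strategy-proofness forces $\mathbb E[e_C(B^i)]=0$.

Only the high agents contribute to welfare, which is therefore at most $(1+\varepsilon)d\nu$. Letting $\varepsilon\to0$ proves the inequality. Theorem 3.1 is the case $d=1$. Theorem 3.3 follows from the case $d=k$, $C=G$, together with Proposition 2.3. ∎

### 3.3 Package Discounts and Small Errors

A price function is *monotone and subadditive* if $P(A)\le P(A+B)\le P(A)+P(B)$ whenever $A$, $B$ and $A+B$ are bundles. This allows package discounts, but they do not remove the linear dependence on the total supply.

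**Proposition 3.6.** *For mechanisms supported by monotone and subadditive prices, Theorem 3.1 holds with $r$ replaced by $1$.*

*Proof.* See Appendix D. ∎

POPT allows an additive error that can be made arbitrarily small in a given market. This does not avoid the bound either.

**Proposition 3.7.** *Fix a market, capacities $(L_j)$ and a number $\rho$ that violate the conclusion of Theorem 3.1. There is an $\varepsilon>0$, depending on these data, such that no $\rho$-efficient mechanism for laminar valuations with these capacities has both of the following properties:*

- *Misreporting gains at most $\varepsilon$ in expectation.*
- *With probability one, each agent's payoff is within $\varepsilon$ of her best payoff at the item prices.*

*Proof.* See Appendix E. ∎

## 4. Conclusion and Future Improvements

POPT's incentive guarantee cannot be made exact with modest over-allocation while keeping its item prices and its welfare. With at least $S$ agents, its capacity $s_j+(k-1)$ must become at least $(k-1)S$ for some good. A single price for all goods is then optimal for $h<k$, and its capacity is within a factor $k/(k-1)$ of optimal for $h=k$.

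We have not closed that last factor. We also do not know whether deterministic mechanisms with arbitrary bundle prices need capacities that grow with $m$. In particular, for $k=2$ we do not know whether the bound $O(s\sqrt{m\log m})$ of Theorem 2.4 is close to optimal.

## APPENDIX

### A. Proof of Theorem 2.4

Let $q=\min\{1,((k+4)\ln m/m)^{1/k}\}$. We first find $2m$ subsets of $G$, called territories, with two properties.

1. Each good lies in at most $12mq$ territories.
2. Any family of pairwise disjoint nonempty sets, each of at most $k$ goods, can be matched to distinct territories containing them.

If $q=1$, take $2m$ copies of $G$. Otherwise put each good in each territory independently with probability $q$. A binomial variable $X$ satisfies $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\,\mathbb EX$. Since $mq\ge mq^k\ge6\ln m$, property 1 fails with probability at most $m2^{-12mq}<1/3$.

If property 2 fails, Hall's theorem gives $t\le m$ disjoint sets and $t-1$ territories such that no other territory contains any of these sets. There are at most $(m^k\cdot2m)^t$ choices. For each choice at least $m$ other territories remain, and the containment events are independent. So each choice has probability at most $(1-q^k)^{tm}\le m^{-(k+4)t}$. The total is at most $\sum_{t\ge1}(2/m^3)^t\le1/3$. Suitable territories therefore exist, and we fix them.

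Issue $ks$ licenses for each territory. A license lets its holder take any one bundle made of goods in that territory, and she values the license at her best such bundle. Assign at most one license to each agent so as to maximize total value, and charge the minimum Walrasian license prices. By Leonard [1983], this assignment auction is strategy-proof and gives each agent a payoff-maximizing choice among the licenses and the option of taking none. A misreported choice of bundle within a license cannot help, so our mechanism is strategy-proof.

For $B\ne0$, let $P(B)$ be the lowest price of a license that permits $B$. Such a license exists by property 2. Since each agent's license and bundle are jointly optimal for her, she pays exactly $P(B^i)$, and $P$ supports the allocation.

In an optimal allocation for the original supplies, each bundle shares a good with at most $k(s-1)$ others. Greedy coloring splits the nonempty bundles into at most $ks$ classes, each with pairwise disjoint supports. By property 2, each class can be served with one license per territory. Hence the mechanism's welfare is at least OPT.

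Finally, at most $h\cdot ks\cdot12mq$ units of any good are allocated, and $12(k+4)^{1/k}\le30$ for $k\ge2$. ∎

### B. Proof of Lemma 3.4

For $i,j\in I$, strategy-proofness gives
$$U_i(t_i',\mathbf t_{-i})\ge U_i(\mathbf t)+(t_i'-t_i)\,x_i(\mathbf t).\tag{2}$$
In every realization agent $j$ could buy $B^i$ at the price that $i$ pays. Therefore
$$U_j(\mathbf t)\ge U_i(\mathbf t)+(t_j-t_i)\,x_i(\mathbf t).\tag{3}$$

**Part (a).** Work inside the cube $[t,t+\delta]^I$. By (2), changing one coordinate changes that agent's payoff by at most $W\delta$. By (3), the payoffs of two members at the same point differ by at most $W\delta$.

Move from $(t,\dots,t)$ to $\mathbf t$ one coordinate at a time. Follow the moving agent's payoff during each move, then switch to the next mover, and finally switch to $i$. This takes at most $2n$ steps, each of size at most $W\delta$. In particular, $t\mapsto V[v_t]$ is continuous.

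**Part (b).** We use the standard fact that a continuous function on an interval is nondecreasing if its lower right derivative is everywhere nonnegative.

Proceed by induction on $n$, for all segments and all outside reports. The case $n=1$ is (2). For $n>1$, fix $i\in I$ and $t\in[\alpha,\beta)$. Let $f(\delta)$ and $y(\delta)$ be the values of $U_i$ and $x_i$ when $i$ reports $v_{t+\delta}$ and the other members report $v_t$.

Applying (2) in both directions shows that $f$ is continuous and $y$ is nondecreasing. Since $y$ is bounded, $y_0=\lim_{\delta\downarrow0}y(\delta)$ exists. Also by (2), $f(\delta)\ge f(\delta')+(\delta-\delta')y(\delta')$. Letting $\delta'\downarrow0$ gives
$$f(\delta)\ge V[v_t]+\delta y_0 .$$
By (3), each other member's payoff at this profile is at least
$$f(\delta)-\delta y(\delta)\ge V[v_t]-\delta\big(y(\delta)-y_0\big).$$

Now hold $i$'s report at $v_{t+\delta}$, and apply the induction hypothesis to $I\setminus\{i\}$ on $[t,t+\delta]$. Its assumption holds because all the profiles involved lie in $[\alpha,\beta]^I$. We obtain
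$$V[v_{t+\delta}]\ge V[v_t]+c\delta-\delta\big(y(\delta)-y_0\big).$$
Since $y(\delta)\to y_0$, the continuous function $V[v_t]-ct$ has nonnegative lower right derivative on $[\alpha,\beta)$. It is therefore nondecreasing. ∎

### C. Proof of Lemma 3.5

Fix the outside reports and use induction on $|C|$. For $C=\emptyset$ the valuation is zero, and so is the payoff.

Otherwise choose $g\in C$, let $D=C\setminus\{g\}$, and fix $b>0$. For $a\ge b$ define
$$v_a(B)=a\,e_D(B)+b\min\{r,B_g\},\qquad F(a)=V[v_a]\ge0 .$$
Every valuation used in this step is a nonnegative combination of $e_C$, $e_D$ and $\min\{r,B_g\}$. It is laminar when $d=1$, and additive when $d=k$ and $h=1$. So all the reports we need are permitted.

Pointwise, $b\,e_C\le v_b$ and $v_a\le a\,e_D+rb$. By (1) and the induction hypothesis,
$$V[b\,e_C]\le F(b),\qquad F(a)\le V[a\,e_D]+rb=rb .\tag{4}$$
We will show that $a^{-1/k}F(a)$ is nondecreasing. By (4) it tends to zero as $a\to\infty$. It follows that $F(b)=0$, and hence $V[b\,e_C]=0$.

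Fix $a\ge b$ and $\delta>0$. Let each $i\in I$ report $v_{t_i}$, with arbitrary $t_i\in[a,a+\delta]$. Let $E$ be the event that some good in $D$ has price below $a$.

**Case 1: $E$ occurs.** Every member of $I$ holds a unit from $D$. To see this, suppose a member holds a bundle $B$ with no such unit, and put $\ell=\min\{r,B_g\}$. Her payoff is at most $(b-p_g)\ell$. Since $\ell\le k-1$, she could instead take $\ell$ units of $g$ and one unit of the cheap good. That pays strictly more, contradicting support.

In this case each member's payoff is at most $k(a+\delta)$, since no unit is worth more than $a+\delta$.

**Case 2: $E$ does not occur.** Every good in $D$ costs at least $a$. So removing a unit of any good other than $g$ lowers a member's payoff by at most $\delta$.

Since $rn>L_g$, some member holds fewer than $r$ units of $g$. She could add one unit of $g$, after dropping a unit of another good if her bundle is full. This is allowed because $r\le h$ and $r<k$. Her payoff would change by at least $b-p_g-\delta$, so support gives $b-p_g\le\delta$. Consequently every member's payoff is at most
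$$\sum_{j\in D}(t_i-p_j)B^i_j+(b-p_g)B^i_g\le k\delta .$$

**Combining the cases.** Apply the notation of Lemma 3.4 with $w=e_D$, so that $W\le k$. For every $i\in I$ we have shown
$$x_i(\mathbf t)\ge\Pr[E],\qquad U_i(\mathbf t)\le ka\Pr[E]+k\delta .$$
Lemma 3.4(a) gives $U_i(\mathbf t)\ge F(a)-2nk\delta$. Therefore, throughout $[a,a+\delta]^I$,
$$x_i(\mathbf t)\ge\frac{F(a)-(2n+1)k\delta}{ka}.$$
Lemma 3.4(b) now yields
$$\liminf_{\delta\downarrow0}\frac{F(a+\delta)-F(a)}{\delta}\ge\frac{F(a)}{ka}.$$
By the product rule, the continuous function $a^{-1/k}F(a)$ has nonnegative lower right derivative on $[b,\infty)$. It is nondecreasing, as required. ∎

### D. Proof of Proposition 3.6

Inequalities (2) and (3) hold for any anonymous supporting prices, so Lemma 3.4 is unchanged. Repeat Appendix C with $d=1$ and with $r$ replaced by $1$. Only the two cases need new arguments. Let $E$ be the event that $P(\{j\})<a$ for some $j\in D$, where $\{j\}$ denotes one unit of $j$.

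Suppose $E$ occurs. By monotonicity, a member holding nothing from $D$ has payoff at most $\max\{0,b-P(\{g\})\}$. By subadditivity, one of the bundles $\{j\}$ and $\{j,g\}$ pays strictly more. So every member holds a unit from $D$. Payoffs are at most $k(a+\delta)$, as before.

Suppose $E$ does not occur. Since $n>L_g$, some member holds no unit of $g$. By monotonicity every bundle meeting $D$ costs at least $a$, so her payoff is at most $\delta$. The members face the same prices, and their valuations differ by at most $\delta$ on each bundle. Hence every member's payoff is at most $2\delta\le k\delta$.

The rest of Appendix C and the proof of Theorem 3.1 apply without change. ∎

### E. Proof of Proposition 3.7

Suppose such a mechanism exists for every $\varepsilon\in(0,1]$. At a profile $u$, cap all prices at $M(u)=2+\max_{i,B}u_i(B)$. No agent buys a good priced at $M(u)$ or more, and any bundle containing one still has payoff at most $-2$. So capping preserves all the assumed properties.

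At each profile, the outcomes now lie in a compact space: a finite set of allocations within capacity, times $[0,M(u)]^G$. The lotteries on this space form a weakly compact set. By Tychonoff's theorem, the product of these sets over all profiles is compact.

Expected payoffs and expected welfare are continuous in the lottery. Support within $\varepsilon$ says that a closed set of outcomes has probability one, which is a closed condition. The mechanisms with error at most $\varepsilon$ therefore form nonempty closed sets that decrease as $\varepsilon\downarrow0$. A mechanism in their intersection is supported, strategy-proof and $\rho$-efficient, with capacities $(L_j)$. This contradicts Theorem 3.1. ∎
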